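\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Collaborative Learning with Perfect Speedup:\\ Almost Tight Round Bounds for Parallelizing Any Exploration Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rounds of communication do $K$ agents need in order to learn $K$ times faster than one agent? This question has been studied one task at a time, starting with best arm identification. We answer it for all exploration tasks at once. Suppose that the observations have an additive sufficient statistic of $S$ bits, such as a table of counts. We show that \emph{every} sequential algorithm that takes $T$ samples can be simulated, up to total variation distance $\eps$ on every instance, with $(1+\eps)T$ samples taken in $S\cdot\mathrm{poly}(\log T,1/\eps)$ parallel rounds. The number of rounds does not depend on the task, the number of actions or the number of agents. The theorem covers episodic reinforcement learning, causal experiments and active testing of finitely many hypotheses. It is tight in the worst case up to logarithmic factors: with slightly fewer rounds, the best speedup can be a constant. For problems with $M$ candidate instances, we show that linear speedup takes $\tilde\Theta(M)$ rounds in the worst case.
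\end{abstract}

\section{Introduction}

An exploration algorithm chooses each experiment after seeing the results of the earlier ones. This saves samples, but it makes the work hard to divide among agents who rarely communicate. Tao, Zhang and Zhou~\cite{TZZ19} asked how much collaboration can achieve under limited interaction, and in particular how many rounds are needed for a speedup of $\Omega(K)$ with $K$ agents. They gave almost tight answers for best arm identification. Later work has treated further tasks, each with its own algorithm and usually with a logarithmic loss in the speedup. We show that one property of the observation model gives a speedup of $(1-\eps)K$ for every task and every algorithm.

\paragraph{Exploration Problems.}
There is a finite set of \emph{arms} and a finite set of \emph{outcomes}. Our bounds do not depend on the sizes of these sets. An unknown \emph{instance} $\theta$ lies in a known class $\Theta$, which may be infinite. A pull of arm $a$ takes one time step and returns an independent outcome $y$ with probability $p_\theta(y|a)$. An arm can be a complicated experiment. In episodic reinforcement learning, for example, an arm is a policy and an outcome is a trajectory. A \emph{centralized} algorithm pulls arms one at a time, adaptively, and then gives an output. A \emph{task} specifies which outputs are correct for each instance.

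\paragraph{Collaborative Exploration.}
We use the model of \cite{HKKLS13,TZZ19}. There are $K$ agents with shared randomness, all facing the same instance. Within a round, each agent pulls arms adaptively and sees only its own outcomes. Between rounds, the agents broadcast messages. The \emph{running time} is the sum, over the rounds, of the largest number of pulls made by an agent in that round. At the end all agents must give the same output.

A \emph{batched} algorithm chooses a multiset of arms, sees all their outcomes, and repeats. By dividing each batch evenly, $K$ agents can carry out $R$ batches with $T'$ pulls in total in time $T'/K+R$, using $R$ communication steps. Our upper bounds are batched algorithms. Our lower bounds allow adaptivity within a round.

\paragraph{Simulation and Speedup.}
An algorithm $\cA$ \emph{$\eps$-simulates} an algorithm $\cO$ if, for every $\theta\in\Theta$, their output distributions are within total variation distance $\eps$. Then, whatever the task, $\cA$ is correct on each instance with probability at most $\eps$ below that of $\cO$. The output of $\cO$ may be its whole transcript. The \emph{speedup} is the ratio of the two running times.

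\paragraph{The Size of a Model.}
Let $\phi$ map each pair $(a,y)$ to an element of an abelian group $\bG$. For a sequence $\omega=((a_i,y_i))_i$, write $\phi(\omega)=\sum_i\phi(a_i,y_i)$. We call $\phi$ an \emph{additive sufficient statistic} if there are nonnegative functions $c$ and $\ell_\theta$ such that, for every finite sequence $\omega$ and every $\theta$,
\begin{equation}\label{eq:suff}
\prod_i p_\theta(y_i|a_i)=c(\omega)\,\ell_\theta(\phi(\omega)).
\end{equation}
Let $N(T)$ be the maximum over $\theta$ of the number of values taken by $\phi$ on sequences of length at most $T$ with positive likelihood under $\theta$. The \emph{size} of the statistic is
\[
S(T)=\max\{1,\ln N(T)\}.
\]

The basic example is a table of counts. Suppose that $p_\theta(y|a)=h(a,y)\prod_{i=1}^d\theta_i^{\phi_i(a,y)}$ with exponents in $\{0,1\}$, where $0^0=1$. Then $S(T)=O(d\ln(T+1))$. For $n$ Bernoulli arms, $d=2n$. For episodic Markov decision processes (MDPs) with $X$ states, $A$ actions, horizon $H$ and binary rewards, counting transitions and rewards gives $d=O(X^2AH)$. For interventions on a fully observed Bayesian network with $n$ binary variables and an unknown graph of in-degree at most $k$, we get $d\le(2n)^{k+1}$. Here we count the joint values of each non-intervened variable and each candidate parent set. The last two models have exponentially many arms.

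\paragraph{Our Contributions.}
Table~\ref{tab:results} summarizes the results. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors and powers of $1/\eps$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
problem & rounds & speedup & UB/LB & ref.\\
\hline
best arm identification & $O(\ln K)$ & $\tilde\Omega(K)$ & UB & \cite{TZZ19}\\
\hline
statistic of size $S$, every task & $\tilde O(S)$ & $(1-\eps)K$ & UB & Theorem~\ref{thm:main}\\
statistic of size $S$, some task & $\tilde\Omega(S)$ & $40$ & LB & Theorem~\ref{thm:lock}\\
\hline
$M$ instances, every task & $\tilde O(M)$ & $(1-\eps)K$ & UB & Corollary~\ref{cor:finite}\\
$M$ instances, some task & $\Omega(M)$ & $\Omega(K)$ & LB & Theorem~\ref{thm:finite-lb}\\
\hline
episodic MDPs, every task & $\tilde O(X^2AH)$ & $(1-\eps)K$ & UB & Theorem~\ref{thm:main}\\
log-likelihoods of rank $d$, every task & $\tilde O(d)$ & $(1-\eps)K$ & UB & Theorem~\ref{thm:rank}\\
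\hline
\end{tabular}
\caption{Numbers of rounds that are sufficient (UB) or necessary (LB) for the stated speedup. The speedup $(1-\eps)K$ holds once the centralized time $T$ is at least a constant times $KR/\eps$, where $R$ is the number of rounds. The lower bounds are for a worst-case class.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \emph{Perfect speedup for every algorithm.} Every centralized algorithm with $T$ pulls can be $\eps$-simulated with $(1+\eps)T$ pulls in $\tilde O(S(T))$ batches. For instance, every exploration algorithm for tabular MDPs can be parallelized in $\tilde O(X^2AH)$ rounds with its sample complexity preserved up to a factor $1+\eps$, whatever its objective. The result extends to real-valued features and to smooth parametric models.

\item \emph{Instance-dependent running times.} The same holds for algorithms that decide for themselves when to stop. A run of length $\tau$ is reproduced in time $(1+\eps)\tau/K+\tilde O(S(\tau))$, with no advance knowledge of $\tau$ (Theorem~\ref{thm:stop}).

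\item \emph{A threshold in the number of rounds.} There are classes in which a number of rounds smaller than $S$ by logarithmic factors permits only constant speedup. So the worst-case speedup goes from $O(1)$ to $(1-\eps)K$ at $\tilde\Theta(S)$ rounds.

\item \emph{The round complexity of finite classes.} For $M$ instances and arbitrary experiments, linear speedup takes $\tilde\Theta(M)$ rounds in the worst case. In particular, the size of the statistic cannot be replaced by the $\log M$ bits that describe the instance.
\end{enumerate}

The upper bounds are information-theoretic, and we do not claim that the simulations are computationally efficient. They reproduce the output of an algorithm up to an additive error $\eps$, and need not preserve the reward it collects while exploring. Particular tasks can need far fewer rounds, as the first row of the table shows.

\paragraph{Related Works.}
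The collaborative model was introduced by Hillel et al.~\cite{HKKLS13} and developed in \cite{TZZ19}. It has since been used for top-$m$ identification~\cite{KZZ20}, heterogeneous agents~\cite{KZ22,RVK22} and regret minimization~\cite{KZ23}. The last of these asks about other bandit and reinforcement learning problems. Batched bandits are studied in \cite{PRCS16,AAAK17,TD25}, and reinforcement learning with few policy updates in \cite{BXJW19,HCZ22,ZJZJ22}. These works design new algorithms for their objectives.

With $n$ arms there is a simple general simulation, in the spirit of the queues used for delayed feedback~\cite{JGS13}. One keeps a stock of outcomes for each arm and buys $\eps T/n$ more whenever it runs out. This takes $O(n/\eps)$ batches, which is useless when there are exponentially many arms.

The design of experiments for finitely many hypotheses goes back to Chernoff~\cite{Che59}, and the gain from adaptivity at small error probabilities is analyzed in \cite{NJ13}. Designs with few stages have been computed for small models~\cite{HS02} and studied in Gaussian limits~\cite{CN23,Adu25}. For stochastic covering and noiseless decision trees, \cite{AAK19,GGN21} give efficient algorithms with few rounds, whose guarantees lose at least a logarithmic factor in cost. We know of no earlier simulation for general experiments that loses only a constant factor and whose number of rounds is governed by the size of the statistic.

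Our proofs draw on several known ideas. The passage from Bayes utilities to simulation is Le Cam's randomization criterion~\cite{LeC64}. Krylov~\cite{Kry99} smoothed value functions to analyze piecewise constant controls of diffusions. The link between slow entropy growth and almost invariant measures on groups appears in Kaimanovich and Vershik~\cite{KV83}. Closeness of the laws of a sufficient statistic at two sample sizes is used for sample amplification in \cite{AGHSV24}. Our first lower bound is a version of the standard combination lock; see \cite{HCZ22} for a related round lower bound. The second uses a random labeling in the style of tree codes and their list-decodable variants~\cite{Sch96,BE14}.

\section{Techniques Overview}

\paragraph{Upper bound.}
By minimax duality, it suffices to compare expected utilities under an arbitrary prior. Let $V_s$ be the utility that a batched algorithm can reach with $s$ more pulls, in batches of size $B$, as a function of the current statistic. We follow the run of the \emph{centralized} algorithm and try to show that each of its pulls is worth at most one unit of batched budget.

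By definition, $B$ pulls of one arm are worth at most $B$ units. We would like to divide this inequality by $B$. The obstacle is diminishing returns: the first pull may be worth as much as the whole batch.

To remove it, we average $V_s$ over a \emph{reservoir} of additional unseen pulls, with random multiplicities. Suppose that adding a random number of pulls of arm $a$, less than $B$, barely changes the law of the reservoir's statistic. Then the first pull of $a$ and a typical later pull are made in almost the same circumstances, so they have almost the same value. A single reservoir leaves an error that is far too large. With logarithmically many copies, a truncated Neumann series reduces it to a small fraction of one unit. This is the \emph{linearization lemma}.

It remains to find a small reservoir. If adding pulls of $a$ does change the law of the statistic, then including these pulls with probability $1/2$ raises its entropy. The entropy is $O(S)$, so this can happen only $\tilde O(S)$ times. Two difficulties remain. Whether the law changes depends on the unknown instance, but by sufficiency this can be estimated from a few visible copies of the reservoir. These estimates must also stay accurate when reused. We therefore choose the contents of the reservoir by independent subsampling, and let the estimates decide only \emph{when} it is updated.

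\paragraph{Lower bounds.}
In a combination lock, $K$ agents gain only $O(\log K)$ more bits per round than one agent does. This gives the threshold.

For finite classes we need a long chain of dependent steps and very few instances. We use $L$ groups of arms, of which one hidden group carries a secret of constant size and the others return noise. A correct answer must agree with the secret on an arm that is determined by the answer's entries for the earlier groups. The hidden group is hard to find, so the agents must treat every group as if it mattered, in order.

\section{Fixed-Time Distributed Algorithms}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let the class $\Theta$ have an additive sufficient statistic of size $S(\cdot)$, and let $\eps\in(0,1)$. Every centralized algorithm $\cO$ that makes at most $T$ pulls is $\eps$-simulated by a batched algorithm that makes at most $(1+\eps)T$ pulls in at most
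\[
R=O\left(\eps^{-12}\,S(T)\ln^2(2T/\eps)\right)
\]
batches. The hidden constant is universal. Hence, for every $K$, the simulation can be run by $K$ agents in time $(1+\eps)T/K+R$ with $R$ communication steps.
\end{theorem}

We assume $\eps\le1/17$ and construct a $17\eps$-simulation with $(1+2\eps)T$ pulls; rescaling $\eps$ gives the theorem. We may assume that $T\ge2$ and that $\cO$ makes exactly $T$ pulls. We may also assume that it outputs its transcript, since the law of any other output given the transcript does not depend on $\theta$. The set of outputs is then finite.

\paragraph{Parameters.}
Write $S=S(T)$ and set
\begin{gather*}
\eta=\eps^2,\qquad w=\lceil\eps T\rceil,\qquad k=\lceil\log_2(T/\eps)\rceil,\qquad m=\lceil\eta^{-2}\ln(8T^5/\eps^2)\rceil,\\
q=\frac{\eps^2}{(k+m)\log_2T},\qquad n=\frac{25S}{q\eps^6}=O\left(\eps^{-12}S\ln^2(T/\eps)\right).
\end{gather*}
If $T\le n$, we run $\cO$ with one pull per batch. Otherwise let $B$ be the largest power of two with $B\le T/n$. The simulation will use at most $(1+2\eps)T/B\le3n$ batches, each of at most $B$ pulls.

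\subsection{Reduction to Bayes Utilities}

A \emph{utility} assigns a number $u(\theta,o)\in[0,1]$ to each instance $\theta$ and output $o$.

\begin{lemma}\label{lem:minimax}
Let $\mathcal D$ be a finite set of deterministic algorithms. Suppose that, for every finitely supported prior $\pi$ and every utility $u$, some member of $\mathcal D$ has expected utility at least that of $\cO$ minus $\delta$. Then some mixture of the members of $\mathcal D$ $\delta$-simulates $\cO$.
\end{lemma}

\begin{proof}
The mixtures form a compact simplex, and those that are accurate on a given $\theta$ form a closed subset. It therefore suffices to treat finite $\Theta$. Let $\cO_\theta$ and $\cA_\theta$ be the output laws of $\cO$ and of a mixture $\cA$. The arrays $x(\theta,o)=\pi(\theta)u(\theta,o)$ form the compact convex set $\{x\ge0:\sum_\theta\max_ox(\theta,o)\le1\}$, and
\[
\max_x\sum_{\theta,o}x(\theta,o)\big(\cO_\theta(o)-\cA_\theta(o)\big)=\max_\theta\TV(\cO_\theta,\cA_\theta).
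\]
The sum is affine in each of $x$ and $\cA$. The minimax theorem gives the claim.
\end{proof}

There are finitely many deterministic algorithms with the stated number and size of batches. So for the rest of the section we fix a finitely supported prior $\pi$ and a utility $u$.

\subsection{Designs and Value Functions}

A \emph{state} is a value $z=\phi(\omega)$, where $\omega$ has positive likelihood under some instance in the support of $\pi$. By \eqref{eq:suff}, the posterior after observing $\omega$ is $\pi_z(\theta)\propto\pi(\theta)\ell_\theta(z)$, even if the arms were chosen adaptively. For a bounded function $f$ on states, define
\[
(E_af)(z)=\sum_\theta\pi_z(\theta)\sum_yp_\theta(y|a)\,f(z+\phi(a,y)).
\]

Let $P$ be a polynomial in the symbols $E_a$, with $I$ denoting the constant $1$. Define a signed measure $P^\theta$ on $\bG$ by replacing each $E_a$ with the law of $\phi(a,y)$ under $\theta$, and replacing multiplication with convolution. Bayes' rule gives, first for monomials and then by linearity,
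\begin{equation}\label{eq:conv}
(Pf)(z)=\sum_\theta\pi_z(\theta)\sum_{z'}P^\theta(z')\,f(z+z').
\end{equation}
In particular the operators $E_a$ commute. Moreover,
\begin{equation}\label{eq:norm}
|(Pf)(z)|\le\|f\|_\infty\sum_\theta\pi_z(\theta)\|P^\theta\|_1,\qquad \|(PQ)^\theta\|_1\le\|P^\theta\|_1\|Q^\theta\|_1 .
\end{equation}

A \emph{design} is a polynomial whose coefficients are nonnegative and sum to one. To \emph{run} a design $P$, we draw a monomial according to the coefficients and pull its arms. This takes at most $\deg P$ pulls, and the statistic of the run has law $P^\theta$. Products of designs are designs. As operators, designs preserve constants and pointwise inequalities. We will often use
\[
Q_{a,b}=\frac1b\sum_{j=0}^{b-1}E_a^j ,
\]
which pulls arm $a$ a uniformly random number of times less than $b$.

For an integer $s\ge0$, let $W_s(z)$ be the largest expected utility attainable under the prior $\pi_z$ with $\lfloor s/B\rfloor$ batches of at most $B$ pulls each. We smooth this over the budget:
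\[
V_s=\frac1{w^2}\sum_{i,j=0}^{w-1}W_{s+i+j}.
\]

\begin{lemma}\label{lem:value}
For every $s\ge0$, the following hold at every state.
\begin{enumerate}
\item[(a)] $0\le W_s\le V_s\le W_{s+2w-2}\le1$.
\item[(b)] $0\le V_{s+1}-V_s\le1/w$, and $(V_{s+B}-V_s)/B\le V_{s+1}-V_s+B/w^2$.
\item[(c)] If $P$ is a design of degree $r$, then $V_s\le PV_s\le V_{s+B\lceil r/B\rceil}\le V_s+(r+B)/w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values $W_s$ lie in $[0,1]$ and are nondecreasing in $s$, which gives (a). For (b), note that
\[
V_{s+1}-V_s=\frac1{w^2}\sum_{j=0}^{w-1}(W_{s+w+j}-W_{s+j}),\qquad
V_{s+2}-2V_{s+1}+V_s=\frac{W_{s+2w}-2W_{s+w}+W_s}{w^2}\le\frac1{w^2}.
\]
For (c), we have $W_s\le PW_s$ because extra outcomes can be ignored. We have $PW_s\le W_{s+B\lceil r/B\rceil}$ because $P$ can be run in $\lceil r/B\rceil$ batches. Average these inequalities over the budget and apply (b).
\end{proof}

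\subsection{The Linearization Lemma}

The next lemma compares one pull with a $1/b$ fraction of a batch, after averaging over $k$ copies of a design $P$.

\begin{lemma}[Linearization Lemma]\label{lem:linear}
Let $P$ be a design, $a$ an arm, $z$ a state, and $1\le b\le B$ an integer. Let $\rho$ be the probability, for $\theta\sim\pi_z$, that $\TV(P^\theta,(PQ_{a,b})^\theta)>3\eta$. Then for every $s\ge0$,
\[
P^k(E_aV_s-V_s)(z)\le\frac1b\,P^k(V_{s+B}-V_s)(z)+\frac{12\eta B}{bw}+2^{-k}+2^{k+1}\rho .
\]
\end{lemma}

\begin{proof}
Let $g=E_aV_s-V_s$ and $h=Q_{a,b}\,g$. The sum defining $h$ telescopes, so $h=(E_a^bV_s-V_s)/b$. By Lemma~\ref{lem:value}, both $g$ and $h$ take values in $[0,1]$, and
\begin{equation}\label{eq:h}
0\le h\le\frac{V_{s+B}-V_s}{b}\le\frac{B}{bw}.
\end{equation}
Put $D=I-Q_{a,b}$. Then $g=h+Dg$, and iterating gives $g=\sum_{j=0}^{k-1}D^jh+D^kg$. Since the operators commute,
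\[
P^kg=P^kh+\sum_{j=1}^{k-1}P^{k-j}(PD)^jh+(PD)^kg .
\]
We bound the first term by \eqref{eq:h} and the others by \eqref{eq:norm}. Outside a set of posterior probability $\rho$, we have $\|(PD)^\theta\|_1\le6\eta\le1/2$. These instances contribute at most
\[
\|h\|_\infty\sum_{j\ge1}(6\eta)^j+2^{-k}\le\frac{12\eta B}{bw}+2^{-k}.
\]
The remaining instances have $\|(PD)^\theta\|_1\le2$, and contribute at most $\rho\sum_{j=1}^k2^j\le2^{k+1}\rho$.
\end{proof}

\subsection{The Reservoir}

We now construct the designs to which Lemma~\ref{lem:linear} will be applied. The construction is used only in the analysis. It rests on two facts.

\begin{lemma}\label{lem:estimate}
For any designs $P$ and $P'$, there is a function $e:\bG\to[0,1]$, not depending on $\theta$, such that $\bE_{Z\sim P^\theta}[e(Z)]=\TV(P^\theta,P'^\theta)$ for all $\theta$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:suff} over the sequences with statistic $z$ gives $P^\theta(z)=c_P(z)\ell_\theta(z)$, where $c_P$ does not depend on $\theta$. The same holds for $P'$. Put $e(z)=\max\{0,1-c_{P'}(z)/c_P(z)\}$ when $c_P(z)>0$, and $e(z)=0$ otherwise. Its expectation is $\sum_z\max\{0,P^\theta(z)-P'^\theta(z)\}$.
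\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\mu$ and $\kappa$ be finitely supported distributions on $\bG$, and let $\mathsf H$ denote entropy in nats. Then $\mathsf H(\mu*\kappa)\ge\mathsf H(\mu)$, and
\[
\mathsf H\left(\frac{\mu+\mu*\kappa}2\right)\ge\mathsf H(\mu)+\frac12\TV(\mu,\mu*\kappa)^2 .
\]
\end{lemma}

\begin{proof}
The distribution $\mu'=\mu*\kappa$ is a mixture of translates of $\mu$, so the first claim follows from concavity. With $\bar\mu=(\mu+\mu')/2$, we have
\[
2\mathsf H(\bar\mu)=\mathsf H(\mu)+\mathsf H(\mu')+\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\mu'\|\bar\mu).
\]
By Pinsker's inequality, each divergence is at least $\TV(\mu,\mu')^2/2$.
\end{proof}

\paragraph{Contents of the Reservoir.}
Draw $\theta\sim\pi$ and run $\cO$, obtaining $(a_1,y_1),\dots,(a_T,y_T)$. For each $t\in[T]$ and $b\in\{2,4,8,\dots,B\}$, \emph{mark} the pair $(t,b)$ independently with probability $q/b$. Define the designs
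\[
F_t=\prod_{b:\ (t,b)\text{ marked}}\frac{I+Q_{a_t,b}}2,\qquad P_t=F_1F_2\cdots F_t,\qquad P_0=I .
\]
Each pair $(t,b)$ contributes at most $q$ to the expected degree. Hence
\begin{equation}\label{eq:degree}
\bE[\deg P_T]\le qT\log_2T=\frac{\eps^2T}{k+m}.
\end{equation}

\paragraph{Test Runs.}
For each $t$, make $m$ independent \emph{test runs} of $F_t$ on $\theta$. Let $Z_{\tau,i}$ be the sum of the statistics of the $i$-th test runs of $F_1,\dots,F_\tau$. Given $\theta$, the transcript and the marks, the variables $Z_{\tau,1},\dots,Z_{\tau,m}$ are independent with law $P_\tau^\theta$. For $0\le\tau<t\le T$ and $b\in\{1,2,4,\dots,B\}$, let
\[
\Delta(\tau,t,b)=\TV\big(P_\tau^\theta,(P_\tau Q_{a_t,b})^\theta\big).
\]
Let $\hat\Delta(\tau,t,b)$ be the average of $e(Z_{\tau,i})$ over $i$, where $e$ is given by Lemma~\ref{lem:estimate} for these two designs. Let $\cE$ be the event that $|\hat\Delta-\Delta|\le\eta$ for all triples. There are at most $T^3$ triples, so Hoeffding's inequality gives
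\begin{equation}\label{eq:good}
\Pr[\neg\cE]\le2T^3e^{-2m\eta^2}\le\frac{\eps^2}{4T^2}.
\end{equation}

\paragraph{The Observer.}
An observer watches $\cO$ and occasionally looks at the test runs. It starts with $\tau_0=0$. In step $t=1,\dots,T$ it does the following.
\begin{enumerate}
\item It sees $a_t$, and lets $b_t$ be the largest $b\in\{1,2,4,\dots,B\}$ with $\hat\Delta(\tau_{t-1},t,b)\le2\eta$. The value $b=1$ always qualifies, because $Q_{a,1}=I$.
\item It sees $y_t$ and the marks of the pairs $(t,\cdot)$.
\item If $b_t<B$ and $(t,2b_t)$ is marked, it performs an \emph{update}: it sees all test runs of $F_{\tau_{t-1}+1},\dots,F_t$ and sets $\tau_t=t$. Otherwise it sets $\tau_t=\tau_{t-1}$.
\end{enumerate}
Let $z_t$ be the statistic of all pulls that the observer has seen by the end of step $t$, with $z_0=0$. A test run affects nothing in the observer's view until it is seen, so it can be regarded as being made at that moment. The observer is thus an ordinary adaptive experimenter, and its posterior after step $t$ is $\pi_{z_t}$. Seeing $a_{t+1}$ does not change this posterior.

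\begin{lemma}\label{lem:updates}
The number $U$ of updates satisfies
\[
\bE[U]\le\frac{5S}{\eta^2}\qquad\text{and}\qquad\bE\left[\sum_{t=1}^T\frac{\one\{b_t<B\}}{b_t}\right]=\frac2q\,\bE[U].
\]
\end{lemma}

\begin{proof}
The marks of step $t$ are independent of $b_t$. So, given $b_t<B$, an update occurs with probability $q/(2b_t)$. This proves the identity.

Suppose that $\cE$ holds and that an update occurs in step $t$. Write $\tau=\tau_{t-1}$. By the maximality of $b_t$, we have $\Delta(\tau,t,2b_t)>\eta$. The design $P_t$ is the product of $P_\tau(I+Q_{a_t,2b_t})/2$ and another design. Lemma~\ref{lem:entropy} therefore gives $\mathsf H(P_t^\theta)\ge\mathsf H(P_\tau^\theta)+\eta^2/2$. Consequently $U\le2\mathsf H(P_T^\theta)/\eta^2$ on $\cE$.

Cutting a sequence into pieces of length at most $T$ shows that $N(jT)\le N(T)^j$. Hence $\mathsf H(P_T^\theta)\le\lceil\deg P_T/T\rceil\,S$, whose expectation is at most $2S$ by \eqref{eq:degree}. Since $U\le T$ always, \eqref{eq:good} gives $\bE[U]\le4S/\eta^2+1\le5S/\eta^2$.
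\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Define the potential
\[
\Phi_t=\big(P_{\tau_t}^k\,V_{T-t}\big)(z_t).
\]
By Lemma~\ref{lem:value}, $\Phi_0=V_T(0)\le W_{T+2w-2}(0)$. Since $T+2w-2\le(1+2\eps)T$, the utility $\Phi_0$ is attained or exceeded by a deterministic batched algorithm of the required kind. At the other end, $\Phi_T\ge W_0(z_T)$. This is at least the posterior expected utility of the output of $\cO$, which the observer knows. By Lemma~\ref{lem:minimax}, it remains to show that $\bE[\Phi_T]\le\Phi_0+17\eps$.

Fix a step $t$. Write $P=P_{\tau_{t-1}}$, $s=T-t$ and $z'=z_{t-1}+\phi(a_t,y_t)$. Thus $\Phi_{t-1}=P^kV_{s+1}(z_{t-1})$.

\paragraph{The Pull.}
Condition on the observer's view just before it sees $y_t$. The conditional expectation of $P^kV_s(z')$ is $P^kE_{a_t}V_s(z_{t-1})$. We apply Lemma~\ref{lem:linear} with $b=b_t$. Its parameter $\rho=\rho_t$ is the conditional probability that $\Delta(\tau_{t-1},t,b_t)>3\eta$. This event implies $\neg\cE$, so $\bE[\rho_t]\le\Pr[\neg\cE]$.

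If $b_t=B$, we bound $(V_{s+B}-V_s)/B$ by the second part of Lemma~\ref{lem:value}(b). If $b_t<B$, we use $V_{s+B}-V_s\le B/w$, together with $V_s\le V_{s+1}$ and $12\eta\le1$. In both cases,
\begin{equation}\label{eq:pull}
P^kE_{a_t}V_s(z_{t-1})\le\Phi_{t-1}+\frac B{w^2}+\frac{12\eta}w+\frac{2B}w\cdot\frac{\one\{b_t<B\}}{b_t}+2^{-k}+2^{k+1}\rho_t .
\end{equation}

\paragraph{The Update.}
If there is no update, then $\Phi_t=P^kV_s(z')$. Otherwise let $G=F_{\tau_{t-1}+1}\cdots F_t$, so that $P_t=PG$. The observer sees $m$ fresh runs of $G$. Given its view just before this, the expectation of $\Phi_t$ is
\begin{equation}\label{eq:update}
G^m(PG)^kV_s(z')=P^kG^{k+m}V_s(z')\le P^kV_s(z')+\frac{(k+m)\deg G+B}w ,
\end{equation}
by Lemma~\ref{lem:value}(c). Over all updates, the degrees of the designs $G$ sum to at most $\deg P_T$.

\paragraph{Summing Up.}
Take expectations in \eqref{eq:pull} and \eqref{eq:update}, sum over $t$, and use the identity in Lemma~\ref{lem:updates}. This gives
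\begin{align*}
\bE[\Phi_T]-\Phi_0\le{}&\frac{12\eta T}w+\frac{TB}{w^2}+\frac Bw\left(\frac4q+1\right)\bE[U]\\
&+\frac{(k+m)\bE[\deg P_T]}w+T2^{-k}+T2^{k+1}\Pr[\neg\cE].
\end{align*}
Recall that $w\ge\eps T$ and $B\le T/n$. The first term is at most $12\eps$. The second is at most $1/(n\eps^2)\le\eps$. By Lemma~\ref{lem:updates}, the third is at most $25S/(nq\eps^5)=\eps$. The fourth is at most $\eps$ by \eqref{eq:degree}. The last two are each at most $\eps$, by \eqref{eq:good} and $T/\eps\le2^k\le2T/\eps$. The total is at most $17\eps$, which proves the theorem. \qed

\section{Algorithms for General Settings}

In this section we extend Theorem~\ref{thm:main} to statistics with real values, and to algorithms without a fixed time budget.

\subsection{Real-Valued Features}

The next theorem covers every class whose log-likelihoods are, approximately, bounded linear functions of $d$ features.

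\begin{theorem}\label{thm:rank}
Let $\Lambda\ge1$ and $\gamma=\eps/(24T)$. Suppose that there are numbers $h(a,y)\ge0$, features $\psi(a,y)\in[-1,1]^d$, and vectors $v_\theta\in\bR^d$ with $\|v_\theta\|_1\le\Lambda$, such that
\[
\sum_y\left|p_\theta(y|a)-h(a,y)e^{\langle v_\theta,\psi(a,y)\rangle}\right|\le\gamma\qquad\text{for all }\theta\text{ and }a.
\]
Then the conclusion of Theorem~\ref{thm:main} holds with $d\ln(2\Lambda T/\eps)$ in place of $S(T)$.
\end{theorem}

\begin{proof}
By the compactness argument in Lemma~\ref{lem:minimax}, we may assume that $\Theta$ is finite. Round each coordinate of $\psi$ toward zero to a multiple of $\gamma/\Lambda$, obtaining $\tilde\psi$. Put
\[
\tilde p_\theta(y|a)=\frac{e^{-\gamma}}{1+\gamma}\,h(a,y)\,e^{\langle v_\theta,\tilde\psi(a,y)\rangle}.
\]
This lies between $e^{-2\gamma}/(1+\gamma)$ and $1/(1+\gamma)$ times the unrounded expression. Hence $\tilde p_\theta(\cdot|a)$ has total mass at most one, and it is within $4\gamma$ of $p_\theta(\cdot|a)$ in $\ell_1$. Assign the missing mass to a new outcome that names $\theta$.

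The modified class has an additive sufficient statistic. It consists of the sum of $\tilde\psi$ over the ordinary outcomes, and the number of times each instance was named. Only one name can occur under a given instance, so $N(T)\le(2T\Lambda/\gamma+1)^d(T+1)$.

Extend $\cO$ arbitrarily to the new outcomes, and apply Theorem~\ref{thm:main} to the modified class with accuracy $\eps/2$. Returning to the original class changes the law of each pull by at most $4\gamma$ in total variation. The two algorithms make at most $3T$ pulls together, so the additional error is at most $12\gamma T=\eps/2$.
\end{proof}

\begin{corollary}\label{cor:finite}
For any class of $M$ instances, every centralized algorithm with $T$ pulls can be $\eps$-simulated with $(1+\eps)T$ pulls in $O(\eps^{-12}M\ln^3(2T/\eps))$ batches.
\end{corollary}

\begin{proof}
We may assume $M\le T$. Apply Theorem~\ref{thm:rank} with $d=M$, $\Lambda=\ln(M/\gamma)$ and $h(a,y)=\max_\theta p_\theta(y|a)$. Let $v_\theta$ be $\Lambda$ times the $\theta$-th unit vector. Where $h>0$, let the $\theta$-th coordinate of $\psi(a,y)$ be $\Lambda^{-1}\ln\max\{p_\theta(y|a)/h(a,y),\gamma/M\}$. The error is at most $\sum_yh(a,y)\gamma/M\le\gamma$.
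\end{proof}

A smooth model need not have a small sufficient statistic, but it has an approximate one after a pilot batch.

\begin{corollary}\label{cor:smooth}
Let $\Theta\subseteq\bR^d$ be convex and $\Lambda\ge1$. Suppose that each $\ln p_\theta(y|a)$ has three continuous derivatives in $\theta$, all bounded by $\Lambda$ in operator norm. Suppose also that, for every $j\ge1$, some batch of $j$ pulls gives an estimate $\hat\theta\in\Theta$ with $\bE\|\hat\theta-\theta\|_2^2\le\Lambda/j$ for all $\theta$. There is a universal constant $C$ such that, for $T\ge C\Lambda^5\eps^{-8}$, every centralized algorithm with $T$ pulls can be $\eps$-simulated with $(1+\eps)T$ pulls in $\tilde O(d^2)$ batches.
\end{corollary}

\begin{proof}
Spend $\lceil\eps T\rceil$ pulls on $\hat\theta$. With probability at least $1-\eps$, the instance lies within distance $r=\sqrt{\Lambda/(\eps^2T)}\le1$ of $\hat\theta$. On this ball, replacing $\ln p_\theta$ by its second-order Taylor polynomial at $\hat\theta$ changes $p_\theta$ by a relative error of at most $\Lambda r^3\le\eps/(24T)$. Apply Theorem~\ref{thm:rank} to the ball, with $h=p_{\hat\theta}$. The $d+d^2$ features are the entries of the gradient and Hessian at $\hat\theta$, divided by $\Lambda$, and the coefficient vectors have $\ell_1$ norm at most $2d\Lambda$. Rescaling $\eps$ completes the proof.
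\end{proof}

\subsection{Fixed-Confidence Algorithms}

\begin{theorem}\label{thm:stop}
Let $\Theta$ have an additive sufficient statistic of size $S(\cdot)$, and let $\cO$ be a centralized algorithm that stops almost surely, after a random number $\tau\ge1$ of pulls. For every $\eps\in(0,1)$ and $K$ there is a $K$-agent algorithm with the following property. On every instance it can be coupled with $\cO$ so that, with probability at least $1-\eps$, it gives the same output, uses at most $R=S(\tau)\cdot\mathrm{poly}(\ln(2\tau)/\eps)$ rounds, and takes time at most $(1+\eps)\tau/K+R$.
\end{theorem}

\begin{proof}
Let $t_0=0$, $T_j=\max\{1,\lfloor\eps t_{j-1}\rfloor\}$ and $t_j=t_{j-1}+T_j$. We build a transcript in phases. In phase $j$, consider the algorithm that continues $\cO$ from the transcript built so far for up to $T_j$ pulls, and reports the new pulls and whether $\cO$ has stopped. We simulate it by Theorem~\ref{thm:main} with accuracy $\eps/(2j^2)$, using fresh pulls.

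Couple the two runs phase by phase. They differ with probability at most $\sum_j\eps/(2j^2)<\eps$. When they agree, the last phase $J$ satisfies $t_{J-1}<\tau\le t_J$. Then $t_J\le(1+\eps)\tau$, every $T_j$ with $j\le J$ is at most $\tau$, and $J=O(\eps^{-1}\ln(2\tau))$. So the simulation makes at most $(1+\eps)^2\tau$ pulls, in the stated number of batches. Rescaling $\eps$ gives the theorem.
\end{proof}

\section{Lower Bounds for Distributed Algorithms}

In this section we show that Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} are tight up to logarithmic factors for constant $\eps$.

Consider a $K$-agent algorithm with at most $R$ rounds and running time at most $t$. We bound its success probability on a random instance. We may therefore assume that it is deterministic and that the agents broadcast everything they see. In both constructions, a pull is \emph{live} with probability $p$, independently of everything else, and otherwise returns $\bot$. A \emph{schedule} selects one agent for each round. There are $K^R$ schedules, and along each of them the selected agents make at most $t$ pulls in total.

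\subsection{Lower Bound in Terms of the Size of the Statistic}

\begin{theorem}\label{thm:lock}
For all $L\ge20$ and $T\ge2L$, there is a class with $S(T)\le L\ln(T+1)$ in which one agent can identify the instance in time $T$ with error probability at most $0.01$. For every $K\ge2$, any $K$-agent algorithm that identifies the instance with error probability at most $1/3$ in at most $L/(10\ln K)$ rounds needs time more than $T/40$.
\end{theorem}

\begin{proof}
Instances and arms are strings in $\{0,1\}^L$, and $p=2L/T$. A live pull of $a$ returns the length of the longest common prefix of $a$ and $\theta$. It thus reveals the bits of $\theta$ up to and including the first disagreement. The numbers of pulls that reveal each value at each position form an additive sufficient statistic, with $N(T)\le(T+1)^L$.

An agent that always extends its known prefix learns a new bit from each live pull. It fails only if it gets fewer than $L$ live pulls, which has probability at most $e^{-L/4}<0.01$.

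Now let $\theta$ be uniform and $t\le T/40$. Given the view of an agent, a prefix of $\theta$ is known and the other bits are uniform. So a live pull lengthens the agent's prefix by an amount stochastically dominated by a variable $Y$ with $\Pr[Y=i]=2^{-i}$ for $i\ge1$. Note that $\bE[(3/2)^Y]=3$. For a fixed schedule, let $\Gamma$ be the total length that the selected agents gain through their own pulls. Conditioning on one pull at a time gives $\bE[(3/2)^\Gamma]\le(1+2p)^t\le e^{L/10}$.

The longest prefix known to anyone at the end has length $\Gamma$ for some schedule, namely one that selects an agent with the largest gain in each round. This length is at least $L-1$ with probability at most
\[
K^Re^{L/10}(2/3)^{L-1}\le1.5\,e^{-L/5}<0.03 .
\]
Otherwise at least two bits remain uniform. The success probability is therefore at most $0.03+1/4$.
\end{proof}

\subsection{Lower Bound for Finite Classes}

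\begin{theorem}\label{thm:finite-lb}
For every $\alpha\ge1$ there is a constant $C_\alpha$ such that the following holds for all $K\ge C_\alpha$, $R\ge1$ and $T\ge800R$. There is a task with at most $C_\alpha R$ instances that one agent solves in time $T$ with error probability at most $0.01$, while every $K$-agent algorithm with $R$ rounds and time at most $\alpha T/K$ errs with probability more than $1/3$ on some instance.
\end{theorem}

\paragraph{Parameters.}
In this subsection we set $\gamma=1/100$, $m=\lceil2\alpha/\gamma\rceil$, $w=m^2/\gamma^2$, $L=400R$ and $p=2L/T$. Let $\Sigma=[w]\times\{0,1\}$, and call the first component of a symbol its \emph{tag}. Let $V$ be a sufficiently large integer depending only on $\alpha$.

The arms are the pairs $(j,v)\in[L]\times[V]$, and $j$ is the \emph{group} of the arm. A \emph{node} is a string over $\Sigma$ of length less than $L$. A \emph{labeling} $\lambda$ maps nodes to $[V]$, and assigns the arm $(|\sigma|+1,\lambda(\sigma))$ to node $\sigma$. A \emph{list} is a set of arms with at most $m$ in each group. A node is a \emph{hit} for a list if its arm is in the list.

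\begin{lemma}\label{lem:label}
There is a labeling such that, for every list, every prefix-closed set of $n\ge2mL/\gamma$ nodes contains at most $\gamma n$ hits.
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly. It suffices to consider the at most $V^{mL}\le V^{\gamma n/2}$ lists with exactly $m$ arms in each group. There are at most $2^{|\Sigma|n}$ prefix-closed sets of size $n$, since such a set is specified by listing the children of its nodes in breadth-first order. A fixed set has more than $\gamma n$ hits for a fixed list with probability at most $2^n(m/V)^{\gamma n}$. So the claim fails at size $n$ with probability at most $(2^{|\Sigma|+1}m^\gamma V^{-\gamma/2})^n$. For large $V$ this is at most $4^{-n}$, and the sum over $n$ is less than one.
\end{proof}

\paragraph{The Hard Task.}
Fix such a labeling. An instance is a pair $(i,x)$, where $i\in[L]$ and $x:[V]\times[w]\to\{0,1\}$. There are $2^{Vw}L\le C_\alpha R$ instances. A live pull of $(j,v)$ returns a uniform tag $u$ and a bit. The bit is $x(v,u)$ if $j=i$, and is a fresh fair coin otherwise. The output is a string $\sigma\in\Sigma^L$. Write $\sigma_{<j}$ for its prefix of length $j-1$. The output is correct if
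\[
\sigma_i=\big(u,\,x(\lambda(\sigma_{<i}),u)\big)\quad\text{for some tag }u .
\]

For $j=1,\dots,L$, a single agent pulls the arm of $\sigma_{<j}$ until it gets a live pull, and takes the outcome as $\sigma_j$. The result is always correct, and the agent finishes in time $T$ with probability at least $1-e^{-L/4}$.

For the lower bound we study the \emph{null run} of the collaborative algorithm, in which every live pull returns a fresh uniform symbol. A group is \emph{clean} if it has at most $m$ live pulls and their tags are distinct. Position $j$ of the output $\sigma$ is \emph{backed} if group $j$ is clean and some pull of the arm of $\sigma_{<j}$ returned $\sigma_j$.

\begin{lemma}\label{lem:backed}
In the null run, the expected number of backed positions is at most $4\gamma L$.
\end{lemma}

\begin{proof}
We arrange the live pulls in \emph{layers}. Layer $(r,l)$ contains the $l$-th live pull of each agent in round $r$. Number the nonempty layers $1,\dots,D$ in lexicographic order. Then $D$ is the number of live pulls along some schedule. Since $tp\le2\alpha L/K$ and $\gamma L=4R$, for large $C_\alpha$ we have
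\[
\Pr[D\ge\gamma L]\le K^R\left(\frac{e\,tp}{\gamma L}\right)^{\gamma L}\le K^R\left(\frac{2e\alpha}{\gamma K}\right)^{4R}\le\gamma .
\]
Thus $\bE[\min\{D,L\}]\le2\gamma L$.

Now fix the coins that decide which pulls of each agent in each round are live. The arms in a layer are then determined by the outcomes of earlier layers. Call the first $m$ live pulls of each group \emph{counted}, ordering pulls by layer and then by agent. The arms of the counted pulls in layers $1,\dots,f$ form a list, which we call list $f$.

We grow a prefix-closed set of nodes, the \emph{core}, starting from the empty set. Just before the outcomes of layer $f$ are drawn, we repeat the following operation for as long as possible. Choose a node, and consider those of its prefixes, itself included, that lie outside the core. If more than a $\gamma$ fraction of them are hits for list $f$, add all of them to the core. More than a $\gamma$ fraction of a nonempty core consists of hits for the final list. So by Lemma~\ref{lem:label}, the core has fewer than $2mL/\gamma$ nodes.

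Split the path $\sigma_{<1},\dots,\sigma_{<L}$ into consecutive \emph{segments} according to the layer at which the nodes enter the core. The nodes that never enter form a last segment, with entry layer $D+1$. Consider a backed position $j$. Let $g$ be the layer of a pull that backs it, and let $f$ be the entry layer of $\sigma_{<j}$. The pull is counted, because its group is clean. There are three cases.
\begin{enumerate}
\item $g<f$. Then $\sigma_{<j}$ is a hit for list $f-1$. At most a $\gamma$ fraction of its segment are such hits, since otherwise the segment would have been added at layer $f-1$. This case covers at most $\gamma L$ positions.

\item $g\ge f$, and $\sigma_{<j}$ is the last node of its segment. This covers at most $\min\{D,L\}$ positions.

\item $g\ge f$, and $\sigma_{<j+1}$ lies in the same segment. Then a counted pull in group $j$ returned the last symbol of a node of length $j$ that was already in the core. For each counted pull, the conditional probability of this is at most the number of such nodes divided by $|\Sigma|$. Each group has at most $m$ counted pulls. The expected number of positions in this case is therefore at most $m\cdot(2mL/\gamma)/(2w)=\gamma L$.
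\end{enumerate}
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite-lb}]
Draw $(i,x)$ uniformly, sampling each value of $x$ only when it is first needed. As long as the tags in group $i$ are distinct, all its bits are fresh fair coins. We can thus couple the real run with a null run that is independent of $i$, so that the two agree whenever group $i$ is clean in the null run. In that case the unobserved values of $x$ are still independent fair coins.

The null run has at most $pKt\le2\alpha L$ live pulls in expectation. So group $i$ fails to be clean with probability at most $2\alpha/m+m^2/w\le2\gamma$. By Lemma~\ref{lem:backed}, position $i$ is backed with probability at most $4\gamma$. If group $i$ is clean and position $i$ is not backed, then $\sigma_i$ either contradicts an observed value of $x$ or guesses an unobserved one. It is then correct with probability at most $1/2$. The success probability is at most $1/2+6\gamma<2/3$.
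\end{proof}

\appendix

\section{Probability Tools}

We use the following standard inequalities.

\begin{lemma}[Hoeffding]
The average of $m$ independent random variables with values in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.
\end{lemma}

\begin{lemma}[Binomial tails]
If $X$ is binomial with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge l]\le(e\mu/l)^l$ for every integer $l\ge1$.
\end{lemma}

\begin{lemma}[Pinsker]
For distributions $\mu$ and $\nu$ on a finite set, $\mathrm{KL}(\mu\|\nu)\ge2\,\TV(\mu,\nu)^2$, where $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
\end{lemma}

\end{document}
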